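\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{Eradication of a nonlinear age, space and two-sex structured population by a localized control on the males}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a two-sex population with age structure and diffusion. Its birth rate is bounded, is Lipschitz in the density of fertile males, and vanishes with that density. The only control acts on the males younger than $a_2$ in an arbitrary open part of the habitat, without sign constraints. Simpor\'e and Traor\'e showed that such a control can remove the males older than any $\varrho>0$. They left open the removal of all males, which new births obstruct.

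We prove that all males can be removed in any time $T>A-a_2$, and the whole population in any time $T>A+\max\{A_m-a_2,0\}$. Here $A$ is the life span and $A_m$ is the last fertile male age. No juvenile period is needed. We assume either that the birth rate is superlinear at low male density, or that the net male fertility satisfies a regularity condition at age zero. This condition allows analytic laws, Gevrey laws of order less than $2$, and power laws. The first time is optimal. The second is optimal if $a_2\ge A_m$, and under further assumptions if $a_2<A_m$.

The main step is the null controllability, at all ages, of the diffusive Lotka--McKendrick equation with a fertility that is merely bounded in space and time and satisfies the same condition in age. For this linear result, in which the fertility may change sign, the exponent in the condition is sharp up to the endpoint.
\end{abstract}

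\noindent\textbf{Key words}: two-sex population dynamics, null controllability, Carleman inequality, extrapolation in age, minimal time.\\
\textbf{AMS subject classifications.} 93B05, 93B07, 35Q92, 92D25

\section{Introduction and Main results}

Can a two-sex population be eradicated in finite time by acting only on its males, in a small part of its habitat? We study this question for the model of Simpor\'e and Traor\'e \cite{ST}, with no control on the females:
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
m_t+m_a-K_m\Delta m+\mu_m m=\chi_\Theta v&\text{in }Q,\\
f_t+f_a-K_f\Delta f+\mu_f f=0&\text{in }Q,\\
m=f=0&\text{on }\Sigma,\\
m(x,a,0)=m_0,\quad f(x,a,0)=f_0&\text{in }Q_A,\\
m(x,0,t)=(1-\gamma)N,\quad f(x,0,t)=\gamma N&\text{in }Q_T,\\
N=\int_0^A\beta(a,M)f\,da,\quad M=\int_0^A\lambda(a)m\,da&\text{in }Q_T.
\end{array}\right.
\end{equation}
The habitat $\Omega\subset\mathbb R^d$ is a bounded connected open set of class $C^2$. We write $Q_A=\Omega\times(0,A)$, $Q_T=\Omega\times(0,T)$, $Q=Q_A\times(0,T)$ and $\Sigma=\partial\Omega\times(0,A)\times(0,T)$. The unknowns $m$ and $f$ are the male and female densities, $M$ is the density of fertile males, and $N$ is the density of newborns. The constants satisfy $K_m,K_f>0$ and $0<\gamma<1$. The control $v$ acts in
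\[
\Theta=\omega\times(0,a_2)\times(0,T),
\]
where $\omega\subset\Omega$ is any nonempty open set and $0<a_2\le A$. As in \cite{ST}, no sign is imposed on $v$ or $m$.

Our standing assumptions are the following.
\begin{itemize}
\item[$(H_1)$] $\mu_m,\mu_f\in L^1_{loc}([0,A))$ are nonnegative and have infinite integral over $(0,A)$.
\item[$(H_2)$] $\beta\in C([0,A]\times\mathbb R)$ is bounded and nonnegative, $\beta(a,0)=0$, and $|\beta(a,p)-\beta(a,p')|\le L|p-p'|$.
\item[$(H_3)$] $\lambda\in L^\infty(0,A)$ is nonnegative and not identically zero.
\end{itemize}
Neither $\beta$ nor $\lambda$ has to vanish at small ages. The initial data satisfy
\[
m_0\in L^2(Q_A),\qquad 0\le f_0\in L^\infty(Q_A).
\]
The survival probability, the net fertility and the last fertile age of the males are
\[
\pi_m(a)=e^{-\int_0^a\mu_m},\qquad k=\lambda\pi_m,\qquad A_m=\sup(\operatorname{supp}\lambda).
\]

Let $q>0$. We say that a function $\kappa$ of age satisfies $(R_q)$ if there are $\alpha,R>0$ such that $\kappa\in C^\infty(0,\alpha)$ and
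\begin{equation}\tag{$R_q$}
|\partial_a^j\kappa(a)|\le R\,j!\,a^{-j}\qquad\text{for }0<a<\alpha\text{ and all integers }0\le j\le a^{-q}.
\end{equation}
If $\kappa$ also depends on $(x,t)$, we require this for almost every $(x,t)$, with the same $\alpha$ and $R$. We shall need only one of the next two assumptions.
\begin{itemize}
\item[$(H_4)$] $k$ satisfies $(R_q)$ for some $q>1$.
\item[$(H_4')$] $\beta(a,p)\le C|p|^{1+\vartheta}$ for some $C,\vartheta>0$.
\end{itemize}

\begin{remark}
Assumption $(H_4)$ concerns only an arbitrarily short age interval $(0,\alpha)$. It holds in each of the following cases, and it is preserved by sums.
\begin{itemize}
\item[(a)] $k$ is analytic, or Gevrey of order $\sigma<2$, on some $[0,\alpha]$. Indeed, $a^j|k^{(j)}(a)|/j!\le C(Caj^{\sigma-1})^j$, so any $q>1$ with $q(\sigma-1)<1$ works.
\item[(b)] $k$ extends to a bounded holomorphic function in a half-disc $\{|a|<2\alpha,\ \operatorname{Re}a>0\}$, by Cauchy's inequalities. This covers $a^\nu$ and $e^{-a^\nu}$ for $\nu>0$, the log-normal law, and their products with each other and with analytic functions.
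\end{itemize}
Since $\beta\ge0=\beta(a,0)$, assumption $(H_4')$ holds when $\beta(a,\cdot)$ is $C^{1,\vartheta}$ uniformly in $a$. It fails for mating laws that are linear at low density, such as $\beta=\beta_0(a)|p|/(1+|p|)$. Such laws are the main difficulty.
\end{remark}

Our main result is the following.

\begin{theorem}\label{main}
Assume $(H_1)$--$(H_3)$ and one of $(H_4)$, $(H_4')$. Let $m_0\in L^2(Q_A)$ and $0\le f_0\in L^\infty(Q_A)$.
\begin{itemize}
\item[(1)] For every $T>A-a_2$ there is $v\in L^2(\Theta)$ such that the solution of \eqref{sys} satisfies
\[
m(x,a,T)=0\quad\text{a.e. in }\Omega\times(0,A).
\]
\item[(2)] For every $T>A+\max\{A_m-a_2,0\}$ there is $v\in L^2(\Theta)$, vanishing for $t>T-A$, such that no birth occurs after time $T-A$ and
\[
m(x,a,T)=f(x,a,T)=0\quad\text{a.e. in }\Omega\times(0,A).
\]
\end{itemize}
\end{theorem}

For example, if the control reaches all fertile male ages, births can be stopped in the whole habitat in an arbitrarily short time. The next result concerns the optimality of the two times.

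\begin{theorem}\label{opt}
Assume $(H_1)$--$(H_3)$.
\begin{itemize}
\item[(1)] If $T<A-a_2$ and $m_0>0$, no control gives $m(\cdot,\cdot,T)=0$. If $T<A$ and $f_0>0$, no control gives $f(\cdot,\cdot,T)=0$.
\item[(2)] Let $a_2<A_m$ and $\Omega\setminus\overline\omega\ne\emptyset$. Assume $(H_4)$ and the following two conditions.
\begin{itemize}
\item[(i)] $k\in C^\infty(0,A_m)$, but its extension by zero does not agree a.e.\ with a $C^\infty$ function near $A_m$.
\item[(ii)] $\beta(a,p)>0$ for $p\ne0$ and $a$ in some interval $(b_1,b_2)\subset(0,A)$ with $b_2\ge A_m-a_2$.
\end{itemize}
Then for every $T<A+A_m-a_2$ there are bounded nonnegative data for which no control gives $f(\cdot,\cdot,T)=0$.
\end{itemize}
\end{theorem}

For instance, take $\lambda=1$, $\mu_m=\nu/(A-a)$ with $\nu>0$, $\beta=|p|/(1+|p|)$ and $\omega\Subset\Omega$. Then the infimum of the eradication times is exactly $2A-a_2$.

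Under $(H_4)$, Theorem \ref{main} rests on a result for the linear equation
\begin{equation}\label{lin}
\left\{\begin{array}{ll}
u_t+u_a-K\Delta u+\mu u=\chi_\Theta v&\text{in }Q,\\
u=0&\text{on }\Sigma,\\
u(x,a,0)=u_0&\text{in }Q_A,\\
u(x,0,t)=\int_0^A b(x,a,t)u\,da&\text{in }Q_T.
\end{array}\right.
\end{equation}
Here $K>0$, $0\le\mu\in L^1_{loc}([0,A))$, and $b\in L^\infty(Q)$ may change sign. We set $\pi(a)=e^{-\int_0^a\mu}$ and $\kappa=\pi b$.

\begin{theorem}\label{linear}
\begin{itemize}
\item[(1)] Assume that $\kappa$ satisfies $(R_q)$ with $q>1$, and let $T>A-a_2$. For every $u_0\in L^2(Q_A)$ there is a control such that $u(\cdot,\cdot,T)=0$ in $Q_A$ and $\|v\|_{L^2(\Theta)}\le C\|u_0\|_{L^2(Q_A)}$. The constant depends on $b$ only through $\|b\|_\infty$, $q$, $\alpha$ and $R$.
\item[(2)] Let $0<q<1$ and $\Omega\setminus\overline\omega\neq\emptyset$. There is $b=b(x,a)\in L^\infty(Q_A)$, with $\kappa$ satisfying $(R_q)$, for which \eqref{lin} is neither null nor approximately controllable in any time, even if $a_2=A$.
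\end{itemize}
\end{theorem}

The motivation in \cite{ST} comes from mosquito control by releases of sterile males, where only one sex is accessible. With a male control alone, \cite[Theorem 1.2-(1)]{ST} gives $m(\cdot,\cdot,T)=0$ for ages in $(\varrho,A)$, where $\varrho>0$. The remaining young males may still reproduce, so this does not imply extinction. The closing remark of \cite{ST} identifies the removal of all males as the difficulty that remains. The same restriction appears for the model without diffusion in \cite{TSST}.

The restriction is also familiar for one-sex models with diffusion. The results of Ainseba \cite{Ai}, Ainseba and Ani\c ta \cite{AA}, Traor\'e \cite{Tr} and Fragnelli \cite{Fr} exclude small ages from the target or assume that young individuals are infertile. Maity, Tucsnak and Zuazua \cite{MTZ} reach all ages by controlling each cohort before it becomes fertile. The closest result to Theorem \ref{linear} is due to Hegoburu and Tucsnak \cite{HT}. They reach all ages for a linear equation controlled at all ages, with a fertility that depends on age only. Their spectral method uses the fact that the birth law commutes with the Laplacian. This fails for \eqref{sys}, where the effective fertility $(1-\gamma)\lambda N/M$ depends on $x$ and $t$ and is only known to be bounded. For recent sharp results without diffusion, see Olive \cite{Ol}. To our knowledge, Theorem \ref{linear}-(1) is the first result at all ages for a fertility that depends on space and need not vanish near age zero.

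The difficulty can be seen on a single cohort. Removing it within time $\tau$ costs up to $e^{C/\tau}$, and the cohort may become that large in the meantime. If it is already fertile, this overshoot produces new births everywhere. In the adjoint problem, one must estimate the trace at $a=0$, where every characteristic ends. A Carleman inequality gives no useful information at the end of a time interval.

Our method continues the characteristics to negative ages. We expand the adjoint state in a Taylor polynomial of high degree around a positive age. Each term is defined, and observed, on both sides of $a=0$. It is estimated by a Carleman inequality with its own weight, and the Taylor remainder is absorbed by dissipation. The Carleman computation adapts that of Fursikov and Imanuvilov \cite{FI}. The resulting estimate is iterated in the manner of Lebeau and Robbiano \cite{LR} and Miller \cite{Mi}. The fixed point argument is of the classical type used in \cite{FPZ,ST}. The easier case $(H_4')$ follows the idea of the source term method \cite{LTT}.

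Section 2 treats the auxiliary system \eqref{lin} and proves Theorem \ref{linear}-(1). Theorems \ref{main} and \ref{opt} are proved in Sections 3 and 4, and Theorem \ref{linear}-(2) in Section 5.

\section{Null controllability of an auxiliary linear system}

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\|\cdot\|_I$ for that of $L^2(\Omega\times I)$. The Dirichlet heat semigroup is $S(t)=e^{tK\Delta}$. After a dilation of $x$, we may take $K=1$ in this section.

Solutions are defined along characteristics. If $B(t)$ denotes the density of newborns and $v$ is extended by zero, then
\begin{equation}\label{rep}
u(a,t)=\int_0^{\min(a,t)}\frac{\pi(a)}{\pi(a-r)}S(r)v(a-r,t-r)\,dr+
\begin{cases}\dfrac{\pi(a)}{\pi(a-t)}S(t)u_0(a-t),&a>t,\\[2mm] \pi(a)S(a)B(t-a),&a<t.\end{cases}
\end{equation}
The renewal condition is then a Volterra equation for $B$. It has a unique solution in $L^2(Q_T)$, and $u\in C([0,T];L^2(Q_A))$. By Gronwall's lemma, both are bounded by $C(\|u_0\|_{L^2(Q_A)}+\|v\|_{L^2(\Theta)})$, where $C$ depends on $b$ only through $\|b\|_\infty$.

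\subsection{Observability inequality}

The adjoint system is
\begin{equation}\label{adj}
\left\{\begin{array}{ll}
-n_t-n_a-\Delta n+\mu n=b\,g,\quad g(x,t)=n(x,0,t)&\text{in }Q,\\
n=0\text{ on }\Sigma,\quad n(x,A,t)=0,\quad n(x,a,T)=n_T.
\end{array}\right.
\end{equation}
Let $n_T\in L^2(Q_A)$, and extend $n_T$, $b$ and $\pi$ by zero to $a\ge A$. The solution is
\begin{equation}\label{repadj}
n(a,t)=\frac{\pi(a+T-t)}{\pi(a)}S(T-t)n_T(a+T-t)+\int_0^{T-t}\frac{\pi(a+r)}{\pi(a)}S(r)(bg)(a+r,t+r)\,dr,
\end{equation}
where $g\in L^2(Q_T)$ solves the Volterra equation obtained by setting $a=0$. By Fubini's theorem,
\begin{equation}\label{dual}
\int_{Q_A}u(T)n_T=\int_{Q_A}u_0\,n(\cdot,\cdot,0)+\int_\Theta vn .
\end{equation}

\begin{theorem}\label{obs}
Under the assumptions of Theorem \ref{linear}-(1), every solution of \eqref{adj} satisfies
\[
\|n(\cdot,\cdot,0)\|_{L^2(Q_A)}\le C\,\cO,\qquad\text{where }\cO=\|n\|_{L^2(\Theta)} .
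\]
\end{theorem}

Throughout this section, constants depend on $b$ only through $\|b\|_\infty$, $q$, $\alpha$ and $R$. We work with $z=\pi n$, which satisfies $\|z\|_{L^2(\Theta)}\le\cO$ and
\begin{equation}\label{z}
-z_t-z_a-\Delta z=\kappa g,\qquad z(x,0,t)=g(x,t).
\end{equation}
On almost every characteristic, \eqref{z} is a backward heat equation with Dirichlet conditions. The main step is the following estimate of the non-local term.

\begin{proposition}\label{nonlocal}
If $\kappa$ satisfies $(R_q)$ with $q>1$, then for all $0<\tau<T$ we have $\|g\|_{(0,T-\tau)}\le C\,\cO$.
\end{proposition}

\subsubsection{Two estimates for the heat equation}

We first recall the observability of the heat equation.

\begin{lemma}\label{heat}
There is $C=C(\Omega,\omega)$ with the following property. If $0<\tau\le1$ and $-w_t-\Delta w=F$ in $\Omega\times(t_0,t_0+\tau)$ with Dirichlet conditions, then
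\[
\|w(t_0)\|\le e^{C/\tau}\Big(\|w\|_{L^2(\omega\times(t_0,t_0+\tau))}+\int_{t_0}^{t_0+\tau}\|F(t)\|\,dt\Big).
\]
\end{lemma}

For $F=0$, see \cite{FI,FZ}. The general case follows by subtracting the Duhamel integral.

We also need a Carleman inequality whose time weight may increase arbitrarily fast. We prove it because this uniformity is essential.

\begin{lemma}\label{carl}
There are a positive function $\phi\in C^2(\overline\Omega)$ and constants $c_0,s_0,C>0$, depending only on $\Omega$ and $\omega$, with the following property. Let $s\ge s_0$, let $I$ be a bounded interval, and let $\theta\in C^2(\overline I)$ satisfy
\[
\theta'\ge-c_0s^2,\qquad\theta''\ge-c_0s^3 .
\]
Then every $w\in H^1(I;L^2(\Omega))\cap L^2(I;H^2\cap H^1_0(\Omega))$ that vanishes near the ends of $I$ satisfies
\[
s^3\|e^{s\phi+\theta}w\|_I^2\le C\|e^{s\phi+\theta}(w_t+\Delta w)\|_I^2+Cs^3\|e^{s\phi+\theta}w\|^2_{L^2(\omega\times I)} .
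\]
\end{lemma}

\begin{proof}
Fix a nonempty open set $\omega_0\Subset\omega$. By \cite[Lemma 1.1]{FI}, there is $\eta^0\in C^2(\overline\Omega)$ that is positive in $\Omega$, vanishes on $\partial\Omega$, and has no critical point in $\overline\Omega\setminus\omega_0$. Put $\phi=e^{\nu\eta^0}$. Choose $H\in C^1(\overline\Omega)$ such that $H_0=H-\Delta\phi$ satisfies
\[
\nu^2\phi|\nabla\eta^0|^2\le H_0\le\nu^2\phi|\nabla\eta^0|^2+1 .
\]
We have $D^2\phi=\nu^2\phi\,\nabla\eta^0\otimes\nabla\eta^0+\nu\phi D^2\eta^0$. Hence we can fix $\nu$ so large that
\[
2D^2\phi+H_0\,\mathrm{Id}\ge\mathrm{Id},\qquad 2D^2\phi(\nabla\phi,\nabla\phi)-H_0|\nabla\phi|^2\ge1\qquad\text{in }\overline\Omega\setminus\omega_0 .
\]
Let $\psi=e^{s\phi+\theta}w$ and $F=e^{s\phi+\theta}(w_t+\Delta w)$. Then $P_1\psi+P_2\psi=F-sH_0\psi$, where
\[
P_1=\Delta+V,\qquad V=s^2|\nabla\phi|^2-\theta',\qquad P_2=\partial_t-2s\nabla\phi\cdot\nabla-sH .
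\]
Integration by parts gives
\begin{align*}
(P_1\psi,P_2\psi)={}&s\iint\big(2D^2\phi(\nabla\psi,\nabla\psi)+H_0|\nabla\psi|^2+\psi\nabla H\cdot\nabla\psi\big)-s\int_I\int_{\partial\Omega}\partial_{\mathbf n}\phi\,|\partial_{\mathbf n}\psi|^2\\
&+\iint\Big(s^3\big(2D^2\phi(\nabla\phi,\nabla\phi)-H_0|\nabla\phi|^2\big)+sH_0\theta'+\tfrac12\theta''\Big)\psi^2 .
\end{align*}
Since $\partial_{\mathbf n}\phi\le0$, the boundary term is nonnegative. Since $H_0\ge0$, only lower bounds on $\theta'$ and $\theta''$ are needed. For $c_0$ small and $s$ large, we obtain
\[
\|P_1\psi\|_I^2+\iint\big(s|\nabla\psi|^2+s^3\psi^2\big)\le C\|F\|_I^2+C\int_I\int_{\omega_0}\big(s|\nabla\psi|^2+s^3\psi^2\big).
\]
Take $0\le\chi\in C_c^\infty(\omega)$ equal to $1$ on $\omega_0$. As $V\le Cs^2$, for any $c>0$ we have
\[
s\iint\chi|\nabla\psi|^2=-s(P_1\psi,\chi\psi)+s\iint\big(\chi V+\tfrac12\Delta\chi\big)\psi^2\le c\|P_1\psi\|_I^2+C_cs^3\int_I\int_\omega\psi^2 .
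\]
This removes the local gradient term.
\end{proof}

\subsubsection{Estimation of the non-local term}

Fix $\eps\in(0,1/20]$ such that $1+3\eps<q(1-2\eps)$. This is where $q>1$ is used. For large $s$, set
\[
\delta=s^{-1+2\eps}.
\]
Proposition \ref{nonlocal} will follow by iterating the next lemma.

\begin{lemma}\label{local}
For all sufficiently large $s$, and all $t_0$ with $[t_0-3\delta,t_0+3\delta]\subset(0,T)$,
\[
\|g\|_{(t_0-\delta/2,\,t_0+\delta/2)}\le e^{s^{1+4\eps}}\cO+e^{-2s}\|g\|_{(t_0-3\delta,\,t_0+3\delta)} .
\]
\end{lemma}

\begin{proof}
Move the origin of time to $t_0$ and write $I_r=(-r\delta,r\delta)$. Set
\[
G=s^{1+\eps},\qquad J=\lceil s^{1+3\eps}\rceil,\qquad Y=10\delta,\qquad h=Y/J,\qquad W(x,t)=e^{s\phi(x)-Gt^2/\delta^2}.
\]
Thus $1/\delta\ll s\ll G\ll J$. For large $s$ we have $h\le\delta$, $16\delta<\min\{\alpha,a_2,1\}$ and $J\le(16\delta)^{-q}$. So $(R_q)$ applies to all derivatives of order at most $J$ on $(0,16\delta)$.

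Below, $C$ is independent of $s$ and $t_0$. The letter $E$ denotes any quantity of the form $e^{CJ\log s}$, and $\cE$ any quantity of the form
\[
\cE=E\,\cO+e^{Cs-G}\|g\|_{I_3}.
\]
These forms are unchanged by multiplication by a power of $s$.

\medskip\noindent\textbf{Step 1: Extrapolation to negative ages.}
Let $\rho$ be the convolution of $J+2$ uniform probability densities on intervals of length $h/(J+2)$, translated to have support $[Y,Y+h]$. Then $\rho\in C^J(\mathbb R)$ and $\|\rho^{(i)}\|_{L^1}\le(2(J+2)/h)^i$ for $i\le J$. For $0\le j<J$ and $a\in I_5$, define
\[
z_j(a,t)=\frac1{j!}\int(\sigma^j\rho)^{(j)}(\sigma)\,z(a+\sigma,t)\,d\sigma .
\]
Define $\kappa_j$ from $\kappa$ by the same formula. Integration by parts gives
\[
\kappa_j(a)=\int\rho(\sigma)\frac{(-\sigma)^j}{j!}\,\partial_a^j\kappa(a+\sigma)\,d\sigma .
\]
These formulas use only ages in $(5\delta,16\delta)$. The function $z_j$ and its derivative $\partial_az_j$ are continuous in $(a,t)$ with values in $L^2(\Omega)$. Since $g$ does not depend on $a$, each of the pairs
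\[
(Z,\kappa_Z)=(z_j,\kappa_j)\qquad\text{and}\qquad(Z,\kappa_Z)=(h\partial_az_j,h\partial_a\kappa_j)
\]
satisfies
\begin{equation}\label{Z}
-Z_t-Z_a-\Delta Z=\kappa_Z\,g\qquad\text{for }a\in I_5,\ t\in I_3 .
\end{equation}
The convolution kernels defining $Z$ have $L^1$ norm at most $E$, by Leibniz's formula. Therefore
\begin{equation}\label{Zobs}
\|Z\|_{L^2(\omega\times I_5\times I_3)}\le E\,\cO .
\end{equation}

By $(R_q)$, both $|\kappa_j|$ and $h|\partial_a\kappa_j|$ are at most $C\int\rho(\sigma)(1+a/\sigma)^{-j}d\sigma$. For $|a|\le Y/2$ and $\sigma\ge Y$ we have $|\partial_\sigma\log(1+a/\sigma)|\le1/Y$. Since $jh/Y\le1$, it follows that
\begin{equation}\label{kZ}
|\kappa_Z(x,a,t)|\le C(1+a/Y)^{-j}\qquad\text{for }a\in I_5 .
\end{equation}

\medskip\noindent\textbf{Step 2: Estimation of $z_j$ at age zero.}
For $y\in I_2$, consider $w(t)=Z(y+t,t)$ on $I_3$. Put
\[
\theta_j(a)=j\log(1+a/Y)-Ga^2/\delta^2,\qquad\theta(t)=\theta_j(y+t)-Gt^2/\delta^2 .
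\]
On $I_2$ we have
\[
\theta'\ge-12G/\delta=-12s^{2-\eps},\qquad\theta''\ge-C(J+G)/\delta^2\ge-Cs^{3-\eps}.
\]
So $\theta$ is admissible in Lemma \ref{carl} for large $s$, uniformly in $j$ and $y$. Apply that lemma to $\zeta w$, where $\zeta\in C_c^\infty(I_2)$, $0\le\zeta\le1$, $\zeta=1$ on $I_1$ and $|\zeta'|\le2/\delta$. The function $\zeta w$ has the required regularity, because it solves a heat equation with an $L^2$ source and zero final value.

The cutoff produces the term $\zeta'w$, supported where $W\le e^{Cs-G}$. To bound it, apply Lemma \ref{heat} on $(t,t+\delta)$. For $t'\ge t$ we have $e^{\theta_j(y+t)}\le(1+(y+t')/Y)^j$. Hence \eqref{kZ} gives
\[
e^{\theta_j(y+t)}\|w(t)\|\le E\|w\|_{L^2(\omega\times I_3)}+e^{C/\delta}\|g\|_{I_3}\qquad\text{for }t\in I_2 .
\]
Using \eqref{kZ} once more for the source $\kappa_Zg$, we obtain from Lemma \ref{carl}
\[
\int_{I_1}\|We^{\theta_j(y+t)}w\|^2dt\le\frac C{s^3}\int_{I_2}e^{-2G(y+t)^2/\delta^2}\|Wg\|^2dt+e^{Cs-2G}\|g\|_{I_3}^2+E\|w\|^2_{L^2(\omega\times I_3)} .
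\]
Integrate over $y\in I_2$ and use \eqref{Zobs}. These characteristics cover $(0,h)\times I_1$, and $\theta_j\ge-1$ on $(0,h)$. Therefore
\[
\int_0^h\|WZ(a,\cdot)\|_{I_1}^2\,da\le C\delta G^{-1/2}s^{-3}\|Wg\|_{I_2}^2+\cE^2 .
\]
We use this for both choices of $Z$ in the trace inequality
\[
\|Wz_j(0,\cdot)\|_{I_1}^2\le\frac Ch\int_0^h\big(\|Wz_j(a,\cdot)\|_{I_1}^2+\|Wh\partial_az_j(a,\cdot)\|_{I_1}^2\big)\,da .
\]
Since $\delta/h=J/10$, taking square roots and summing over $j$ gives
\begin{equation}\label{sum}
\sum_{j<J}\|Wz_j(0,\cdot)\|_{I_1}\le CJ^{3/2}G^{-1/4}s^{-3/2}\|Wg\|_{I_2}+\cE\le Cs^{(17\eps-1)/4}\|Wg\|_{I_2}+\cE .
\end{equation}

\medskip\noindent\textbf{Step 3: Estimation of the Taylor remainder.}
For $0\le a\le\delta$, put $z_*=z-\sum_{j<J}z_j$ and $\kappa_*=\kappa-\sum_{j<J}\kappa_j$. This pair also satisfies the equation in \eqref{Z}, and $\|z_*\|_{L^2(\omega\times(0,\delta)\times I_3)}\le E\,\cO$. Taylor's formula at the point $a+\sigma$, averaged against $\rho$, together with $(R_q)$ gives
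\begin{equation}\label{rem}
|\kappa_*(x,a,t)|\le RJ\int_0^{11\delta}\frac{r^{J-1}}{(a+r)^J}\,dr\le RJ\,e^{-Ja/(13\delta)}\log\frac{12\delta}a .
\end{equation}
For almost every $t\in I_1$,
\begin{equation}\label{duh}
z_*(0,t)=S(\delta/2)z_*(\delta/2,t+\delta/2)+\int_0^{\delta/2}S(a)(\kappa_*g)(a,t+a)\,da .
\end{equation}
For the first term, apply Lemma \ref{heat} on the part $\delta/2<a<\delta$ of the characteristic. There $|\kappa_*|\le CJe^{-J/26}$. Since $W\le e^{Cs}$ and $J\gg G$, this term contributes at most $\cE$ to $\|Wz_*(0,\cdot)\|_{I_1}$.

For the second term, we use the standard weighted energy estimate
\[
\|e^{s\phi}S(a)F\|\le e^{s^2\|\nabla\phi\|_\infty^2a}\|e^{s\phi}F\| .
\]
It follows by multiplying the heat equation by $e^{2s\phi}$ times its solution. Also $W(x,t)\le e^{3Ga/\delta}W(x,t+a)$ for $t\in I_1$, and $G/\delta\le s^2$. Because $J/\delta\ge s^{2+\eps}$, estimate \eqref{rem} bounds the contribution of the second term by
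\[
\|Wg\|_{I_2}\int_0^{\delta/2}RJ\,e^{Cs^2a-Ja/(13\delta)}\log\frac{12\delta}a\,da\le C\delta\log J\,\|Wg\|_{I_2}.
\]
Thus
\begin{equation}\label{star}
\|Wz_*(0,\cdot)\|_{I_1}\le C\delta\log J\,\|Wg\|_{I_2}+\cE .
\end{equation}

\medskip\noindent\textbf{Step 4: Absorption.}
We have $g=z_*(0,\cdot)+\sum_{j<J}z_j(0,\cdot)$. The coefficients of $\|Wg\|_{I_2}$ in \eqref{sum} and \eqref{star} tend to zero as $s\to\infty$. Moreover $\|Wg\|_{I_2}\le\|Wg\|_{I_1}+\cE$, because $W\le e^{Cs-G}$ outside $I_1$. Hence $\|Wg\|_{I_1}\le\cE$ for large $s$. Since $W\ge e^{-G/4}$ on $I_{1/2}$,
\[
\|g\|_{I_{1/2}}\le E\,\cO+e^{Cs-3G/4}\|g\|_{I_3}.
\]
The lemma follows, as $J\log s\ll s^{1+4\eps}$ and $s\ll G$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{nonlocal}]
Put $\Gamma(t)=\|g\|_{(0,t)}$, $T_0=(T-\tau)/2$ and $\tau_0=\min\{T_0,a_2,1\}$. For almost every $t<T_0$, apply Lemma \ref{heat} on the characteristic starting at $(0,t)$:
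\[
\|g(t)\|^2\le C\int_0^{\tau_0}\|z(a,t+a)\|_{L^2(\omega)}^2\,da+C\int_t^{T-\tau}\|g(r)\|^2dr .
\]
Gronwall's lemma, used backward in time, gives
\[
\Gamma(t)\le C\big(\cO+\|g\|_{(T_0,t)}\big)\qquad\text{for }T-\tau\le t\le T .
\]
Cover $(T_0,t)$ by at most $1+T/\delta$ intervals of length $\delta$ centred in $[T_0,t]$, and apply Lemma \ref{local} to each. For large $s$ we obtain
\[
\Gamma(t)\le e^{2s^{1+4\eps}}\cO+e^{-s}\,\Gamma(t+3\delta)\qquad\text{whenever }T-\tau\le t<T-3\delta .
\]
Use this successively with $s=i^2$ for $i=i_0,i_0+1,\dots$. Choose $i_0$ large enough that also $3\sum_{i\ge i_0}i^{-2+4\eps}<\tau$. Since $\Gamma(T)<\infty$, the remainder tends to zero, and
\[
\Gamma(T-\tau)\le\cO\sum_{i\ge i_0}\exp\Big(2i^{2+8\eps}-\sum_{i_0\le l<i}l^2\Big).
\]
The series converges because $2+8\eps<3$.
\end{proof}

\subsubsection{Proof of the observability inequality}

\begin{proof}[Proof of Theorem \ref{obs}]
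Choose $a_0\in(0,a_2)$ with $A-a_0<T$, and let $\tau_1=\min\{a_2-a_0,T/2,1\}$. For $a<a_0$ we have $\pi(a)\ge\pi(a_0)>0$, so Lemma \ref{heat} gives
\[
\|n(a,0)\|^2\le C\int_0^{\tau_1}\|z(a+r,r)\|^2_{L^2(\omega)}\,dr+C\|g\|^2_{(0,T/2)} .
\]
For $a>a_0$, the first term of \eqref{repadj} vanishes at $t=0$, and the integral stops at $r=A-a$. Hence $\|n(a,0)\|\le C\|g\|_{(0,A-a_0)}$. Integrate the squares in $a$ and apply Proposition \ref{nonlocal}.
\end{proof}

\subsection{Null controllability result}

\begin{proof}[Proof of Theorem \ref{linear}-(1)]
By Theorem \ref{obs}, the linear form $n|_\Theta\mapsto-\int_{Q_A}u_0\,n(\cdot,\cdot,0)$ is well defined. Its norm on this subspace of $L^2(\Theta)$ is at most $C\|u_0\|_{L^2(Q_A)}$. Represent it by $v\in L^2(\Theta)$ with the same bound. Then \eqref{dual} gives $u(T)=0$.
\end{proof}

\section{Proof of Theorem \ref{main}}

\subsection{Reduction to the male equation}

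For $p\in L^2(Q_T)$, let $f_p$ solve the linear female equation with birth law
\[
f_p(x,0,t)=\gamma N_p,\qquad N_p=\int_0^A\beta(a,p)f_p\,da .
\]
The heat semigroup is a positive contraction of $L^\infty(\Omega)$. Picard iteration in \eqref{rep} therefore gives $f_p\ge0$ and
\[
\int_0^Af_p\,da\le F_*:=A\|f_0\|_\infty e^{\|\beta\|_\infty T}.
\]
Put $\cB(p)=(1-\gamma)N_p$. By $(H_2)$,
\begin{equation}\label{B}
|\cB(p)|\le F_*\min\{L|p|,\|\beta\|_\infty\}\quad\text{a.e.},\qquad\|\cB(p)-\cB(p')\|_{(0,t)}\le C\|p-p'\|_{(0,t)} .
\end{equation}
The second estimate follows by Gronwall's lemma from
\[
\|N_p(t)-N_{p'}(t)\|\le LF_*\|p(t)-p'(t)\|+\|\beta\|_\infty\int_0^t\|N_p(r)-N_{p'}(r)\|\,dr .
\]

From now on $S(t)=e^{tK_m\Delta}$, and $k$ is extended by zero. If the newborn males have density $B$, formula \eqref{rep} gives
\begin{equation}\label{M}
M=M^0+\cK_1B+\cK_2v,
\end{equation}
where
\[
M^0(t)=S(t)\Lambda_tm_0,\qquad\cK_1B(t)=\int_0^tk(r)S(r)B(t-r)\,dr,\qquad\cK_2v(t)=\int_0^tS(r)\Lambda_rv(t-r)\,dr,
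\]
\[
\Lambda_rF=\int_0^A\frac{k(a+r)}{\pi_m(a)}F(\cdot,a)\,da .
\]
System \eqref{sys} is equivalent to \eqref{M} with $B=\cB(M)$. By \eqref{B}, an iterate of this Volterra map is a contraction. So \eqref{sys} has a unique solution for every $v\in L^2(\Theta)$.

The operators $\cK_1$ and $\cK_2$ are compact with values in $L^2(Q_T)$. Indeed, their kernels are bounded, measurable in operator norm, and compact for $r>0$. They are therefore limits in $L^1(0,T)$ of finite sums of terms $\varphi(r)P$, with $\varphi$ continuous and $P$ of finite rank. Each such term defines a compact operator.

Both parts of Theorem \ref{main} follow from the next statement.

\begin{proposition}\label{kill}
Under the assumptions of Theorem \ref{main}, let $A_m\le A'\le A$ and $T>\max\{A'-a_2,0\}$. There is $v\in L^2(\Theta)$ such that $m(\cdot,\cdot,T)=0$ in $\Omega\times(0,A')$.
\end{proposition}

Males older than $A'$ do not affect $M$. In the proof we therefore restrict the male equation to ages in $(0,A')$, and replace $a_2$ by $\min\{a_2,A'\}$. Theorem \ref{linear} applies on this age interval, because it does not require $\mu$ to have infinite integral. We write $\|m(t)\|_*$ for the norm in $L^2(\Omega\times(0,A'))$.

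\subsection{Proof of Proposition \ref{kill} under $(H_4)$}

Fix $\eta>0$. For $p\in L^2(Q_T)$, put
\[
c(p)=\frac{p\,\cB(p)}{p^2+\eta^2},\qquad\text{so that}\qquad|c(p)|\le LF_* .
\]
Consider the linear male equation with birth law $B=c(p)M$. This is \eqref{lin} with $\kappa=c(p)k$, which satisfies $(R_q)$ uniformly in $p$ and $\eta$. Let $v_p$ be the unique minimizer of
\[
\mathcal J_p(v)=\|v\|^2_{L^2(\Theta)}+\eta^{-1}\|m(T)\|_*^2 .
\]
Comparison with the null control of Theorem \ref{linear}-(1) gives
\begin{equation}\label{pen}
\mathcal J_p(v_p)\le C\|m_0\|_{L^2(Q_A)}^2,
\end{equation}
with $C$ independent of $p$ and $\eta$. Let $\Phi_\eta(p)$ be the function $M$ associated with $v_p$.

\medskip\noindent\textbf{Step 1: Compactness of $\Phi_\eta$.}
By \eqref{pen} and Gronwall's lemma, the controls and the birth densities are bounded in $L^2$, uniformly in $p$ and $\eta$. By \eqref{M}, all the maps $\Phi_\eta$ take their values in one compact subset of $L^2(Q_T)$.

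\medskip\noindent\textbf{Step 2: Continuity of $\Phi_\eta$.}
Let $p_i\to p$ in $L^2(Q_T)$. Then $c(p_i)$ is uniformly bounded and converges to $c(p)$ in measure.

Suppose that $v_i\rightharpoonup v$, and let $B_i$ and $M_i$ correspond to $(c(p_i),v_i)$. The $B_i$ are bounded, so a subsequence of $M_i$ converges strongly by \eqref{M}. Then $B_i=c(p_i)M_i$ converges strongly too. By uniqueness, the limit is the solution for $(c(p),v)$, and the whole sequence converges. The final states converge weakly, and they converge strongly if $v_i=v$ for all $i$.

It follows that any weak limit point $\bar v$ of $v_{p_i}$ satisfies, along the corresponding subsequence,
\[
\mathcal J_p(\bar v)\le\liminf\mathcal J_{p_i}(v_{p_i})\le\lim\mathcal J_{p_i}(v)=\mathcal J_p(v)\qquad\text{for every }v .
\]
Thus $\bar v=v_p$, and $\Phi_\eta(p_i)\to\Phi_\eta(p)$.

\medskip\noindent\textbf{Step 3: Passage to the limit.}
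Schauder's theorem gives a fixed point $M_\eta$ of $\Phi_\eta$. Its birth density $B_\eta$ satisfies
\[
|B_\eta-\cB(M_\eta)|=\frac{\eta^2|\cB(M_\eta)|}{M_\eta^2+\eta^2}\le\frac{LF_*\eta}2 .
\]
Along a sequence $\eta\to0$, the controls converge weakly to some $v$, and $M_\eta$ converges strongly to some $M$. Hence $B_\eta\to\cB(M)$, and the limit solves \eqref{sys}. By \eqref{pen}, $\|m(T)\|_*=0$.\qed

\begin{remark}
This proof uses only that $\cB$ is continuous on $L^2(Q_T)$ and that $|\cB(p)|\le C|p|$ pointwise. It therefore applies to the one-sex equation with birth law $u(x,0,t)=F(\int_0^A\lambda u\,da)$, where $F$ is globally Lipschitz and $(H_4)$ holds. Taking $\cB(p)=F(\overline M+p)-F(\overline M)$, where $\overline M=\int_0^A\lambda\bar u\,da$ for an uncontrolled solution $\bar u$, gives global exact controllability to trajectories at all ages, in any time $T>A-a_2$.
\end{remark}

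\subsection{Proof of Proposition \ref{kill} under $(H_4')$}

By Lemma \ref{heat} and duality, the heat equation has a null control in time $\delta\le1$ that depends linearly on the data and has norm at most $e^{C/\delta}$. Apply it on each characteristic, multiplied by the survival ratio. In time $\delta$, this removes all males of initial age less than $a_2-\delta$, at cost $e^{C/\delta}$. We call this operation a \emph{sweep}. It does not act on the males born during the sweep.

Fix $0<\tau<\min\{a_2/2,1,T-A'+a_2\}$. Divide $(0,T-\tau)$ into intervals of a small length $\delta_0\le\tau$, and perform a sweep on each. Males of initial age greater than $a_2-\delta_0$ leave $(0,A')$ before $t_1=T-\tau$. So at time $t_1$ only those born in the last interval remain. By \eqref{B} the birth density is bounded independently of the control. Hence
\[
e_1:=\|m(t_1)\|_*\le C\sqrt{\delta_0}.
\]

Next perform sweeps on the intervals $(t_i,t_{i+1})$ of lengths $\tau/(i(i+1))$, so that $t_i\to T$. Put $e_i=\|m(t_i)\|_*$. The $i$-th control has norm at most $e^{Ci^2}e_i$. By \eqref{B} and Gronwall's lemma, $\|B\|_{(t_i,t_{i+1})}$ satisfies a bound of the same form.

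Since $\beta$ is bounded, we may decrease $\vartheta$. We choose it so that $\ell=2+2\vartheta<4$ and $\|S(t)\|_{L^2\to L^\ell}\le Ct^{-1/4}$ for $t\le1$. Formula \eqref{M}, started at time $t_i$, then gives
\[
\|M\|_{L^\ell(\Omega\times(t_i,t_{i+1}))}\le e^{Ci^2}e_i .
\]
Only the males born after $t_i$ remain at time $t_{i+1}$, and $|B|\le C|M|^{1+\vartheta}$ by $(H_4')$. Hence
\[
e_{i+1}\le\|B\|_{(t_i,t_{i+1})}\le\big(e^{Ci^2}e_i\big)^{1+\vartheta},
\]
with $C$ independent of $\delta_0$. If $\delta_0$ is small enough, induction gives $e_i\le\exp(-(1+\vartheta)^{i-1})$. The norms of the controls are then summable, and $\|m(T)\|_*=\lim e_i=0$.\qed

\subsection{End of the proof}

Part (1) of Theorem \ref{main} is Proposition \ref{kill} with $A'=A$.

For part (2), apply the proposition with $A'=A_m$ and final time $T-A$, and set $v=0$ afterwards. Continuing the solution with no births gives $M=0$ for $t>T-A$. This is consistent with the birth law, because $\beta(a,0)=0$. By uniqueness, it is the solution of \eqref{sys}. Every individual present at time $T-A$ has died by time $T$, so $m(T)=f(T)=0$.\qed

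\section{Proof of Theorem \ref{opt}}

\subsection{Proof of Theorem \ref{opt}-(1)}

Males of initial age in $(a_2,A-T)$ and females of initial age in $(0,A-T)$ are never controlled. By \eqref{rep}, their densities are still positive at time $T$.\qed

\subsection{Proof of Theorem \ref{opt}-(2)}

By part (1), we may assume that $T\ge A$. Put $T_1=T-A$ and $I=(T_1,A_m-a_2)$, and fix $t_*\in I$. Take
\[
a_*=A_m-t_*,\qquad m_0=\pi_m(a)\chi_{(0,a_*)}(a),\qquad f_0=1 .
\]
Suppose that some control gives $f(T)=0$. The heat semigroup is injective, so \eqref{rep} gives $N=0$ for $t\in(T_1,T)$. For $t\in I$, the density $f$ is nonnegative, and it is positive at ages $a\in(t,A)$. This age interval meets $(b_1,b_2)$. By (ii), it follows that $M=0$ in $\Omega\times I$.

We test \eqref{M} against a nonzero function $0\le\zeta\in C_c^\infty(\Omega\setminus\overline\omega)$. The birth term is
\[
(\cK_1B(t),\zeta)=\int_0^{T_1}k(t-r)\,(B(r),S(t-r)\zeta)\,dr .
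\]
It is smooth on $I$, because $k$ is smooth on $(0,A_m)$. The control term is
\[
(\cK_2v(t),\zeta)=\int_0^t(v(r),\Psi(t-r))_{L^2(\omega\times(0,a_2))}\,dr,\qquad\Psi(r)=\frac{k(a+r)}{\pi_m(a)}\,(S(r)\zeta)\big|_\omega .
\]
The map $r\mapsto(S(r)\zeta)|_\omega$ is smooth on $[0,\infty)$. It vanishes to infinite order at $r=0$, since $\Delta^j\zeta=0$ on $\omega$ for every $j$. By $(H_4)$, we also have $|k^{(j)}(a+r)|\le C_jr^{-j}$ for small $r$. Hence $\Psi$, extended by zero to $r\le0$, is smooth on $(-\infty,A_m-a_2)$. So the control term is smooth on $I$ as well.

Since $M=0$ on $I$, the remaining term
\[
(M^0(t),\zeta)=(1,S(t)\zeta)\int_t^{t+a_*}k(a)\,da
\]
must be smooth on $I$. Its first factor is smooth and positive. Thus $k(t+a_*)-k(t)$ agrees a.e.\ with a smooth function near $t_*$. As $k$ is smooth near $t_*$ and $t_*+a_*=A_m$, this contradicts (i).\qed

\section{Proof of Theorem \ref{linear}-(2)}

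We may take $K=1$. We construct a stationary solution of the adjoint equation that is supported away from $\omega$. The construction is a finite WKB expansion, as in classical counterexamples to unique continuation.

Choose a ball $D=B(x_0,r_0)\Subset\Omega\setminus\overline\omega$ with $r_0\le1$. Since $q<1$, there is an integer $p\geq2$ with
\begin{equation}\label{p}
(2p+2)\frac q{1+q}\le p-1 .
\end{equation}
In $D$, set
\[
\xi=r_0^2-|x-x_0|^2,\qquad U=\xi^{-p},\qquad\sigma=1+|\nabla U|^2\asymp\xi^{-2p-2}.
\]
Let $\mathcal S^l$ be the class of smooth functions $F$ on $D$ with $|\partial^\iota F|\le C_\iota\xi^{l-|\iota|}$ for every multi-index $\iota$. Then $\nabla U\in\mathcal S^{-p-1}$, $\sigma^{-1}\in\mathcal S^{2p+2}$ and $\nabla\log\sigma\in\mathcal S^{-1}$.

\medskip\noindent\textbf{Step 1: An approximate solution.}
Let $P(x,y)$ be a polynomial in $y$, and put $z=e^{-U-y}P(x,y)$ with $y=a\sigma(x)$. A direct computation gives
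\[
z_a+\Delta z=\sigma e^{-U-y}(\partial_yP+\mathcal LP),
\]
where
\[
\mathcal L=\sigma^{-1}\big(\mathcal D\cdot\mathcal D-2\nabla U\cdot\mathcal D-\Delta U-1\big),\qquad\mathcal D=\nabla_x+(\nabla\log\sigma)\,y(\partial_y-1).
\]
Let $\mathcal P_r$ be the set of finite sums of terms $F(x)y^i$, where $F\in\mathcal S^{pl}$, $l\ge r$ and $i\le2l$. The operator $\sigma^{-1}\mathcal D\cdot\mathcal D$ gains $\xi^{2p}$ and raises the degree by at most $2$. The other terms of $\mathcal L$ gain at least $\xi^p$ and raise the degree by at most $1$. Hence both $\mathcal L$ and $\int_0^y\mathcal L$ map $\mathcal P_r$ into $\mathcal P_{r+1}$.

Define
\[
P_0=1,\qquad P_{r+1}=-\int_0^y\mathcal LP_r,\qquad P=P_0+\dots+P_{2p+1}.
\]
Then $z(x,0)=e^{-U}$ and
\[
-z_a-\Delta z=\kappa_0\,z(x,0),\qquad\kappa_0=-\sigma e^{-y}\mathcal LP_{2p+1}.
\]
So $\kappa_0$ is a finite sum of terms $\sigma Fy^ie^{-y}$, with $|F|\le C\xi^{pl}$, $l\ge2p+2$ and $i\le2l$.

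\medskip\noindent\textbf{Step 2: Verification of $(R_q)$.}
Since $a^j\partial_a^j=y^j\partial_y^j$, we must estimate
\[
X=\frac{y^j}{j!}\big|\partial_y^j(y^ie^{-y})\big|\qquad\text{for }j\le a^{-q}=(\sigma/y)^q .
\]
If $y>2j$, Cauchy's inequality on the circle of centre $y$ and radius $y/2$ gives $X\le2^j(3y/2)^ie^{-y/2}\le C$.

If $y\le2j$, we use the circle $|w-y|=y$. On it $|w|^2=2y\operatorname{Re}w$, so $X\le Cy^{i/2}$. In this case $y^{1+q}\le2\sigma^q$, and \eqref{p} gives $y\le C\xi^{-(p-1)}$.

In both cases $X\le C\xi^{-(p-1)l}$. Hence $\sigma|F|X\le C\sigma\xi^l\le C$. Thus $\kappa_0$ is bounded and satisfies $(R_q)$.

\medskip\noindent\textbf{Step 3: Conclusion.}
Take a smooth function $\chi(a)$ equal to $1$ near $0$ and supported in $[0,A/2]$. In $D$, put
\[
n=\frac{\chi z}{\pi},\qquad b=\frac{\chi\kappa_0-\chi'e^{-y}P}{\pi},
\]
and extend both by zero outside $D$. The factor $e^{-U}$ makes $n$ smooth in $x$. The coefficient $b$ is bounded, and $\pi b$ satisfies $(R_q)$. The function $n$ is a nonzero stationary solution of \eqref{adj} that vanishes on $\omega\times(0,A)$. By \eqref{dual}, the quantity $\int_{Q_A}u(t)\,n$ is constant in time for every control. This rules out both null and approximate controllability.\qed

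\begin{remark}
The coefficient just constructed is not claimed to be nonnegative or of the product form $c(x,t)\lambda(a)$. It shows that the exponent in Theorem \ref{linear} cannot be lowered below $1$. It does not show that $(H_4)$ is necessary for \eqref{sys}. We do not know whether Theorem \ref{linear}-(1) holds for $q=1$, or whether Theorem \ref{main} remains true when both $(H_4)$ and $(H_4')$ fail.
\end{remark}

\end{document}
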